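# Polynomial-time learning of product mixtures with weak features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study density estimation for a mixture of $k$ product distributions on $[q]^p$ in which no single feature says much about the hidden component: the probability of each value of each feature varies across components by a factor of at most $e^\theta$. The components may overlap or lie far apart. Their weights are arbitrary, and no rank condition is imposed. We prove two results. First, such a mixture can be learned to total variation distance $\varepsilon$ in time
$$\mathrm{poly}(k,p,q,1/\varepsilon)\cdot (pq)^{O(\log(k/\varepsilon)/\log(1/\theta))}.$$
This is polynomial in all parameters, including $k$, as soon as $\theta\le(\varepsilon/k)^c$ or $\theta\le(pq)^{-c}$ for a fixed $c>0$. To our knowledge, the best earlier bound that covers this class has $O(k^2)$ in the exponent of $p$. Second, we prove a matching statistical query lower bound. For binary features, constant $\varepsilon$ and large $p$, the statistical query complexity is $p^{\Theta(1+\log k/\log(1/\theta))}$. The main tool is a randomized split of one observation into two, whose residual dependence is positive semidefinite and nearly of low rank.

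## 1 Introduction

Consider a study in which each individual is typed at $p$ genetic markers and descends from one of $k$ unobserved populations. In the standard model the markers are independent within a population. Their frequencies differ only a little between populations, so ancestry is visible in the aggregate and not at any one marker. The same description fits a large pool of unreliable annotators who label items from $k$ classes.

Formally, let $\Omega=[q]$ with $q\ge2$. We observe independent copies of $X\in\Omega^p$ with law
$$P=\sum_{a=1}^k w_aP_a,\qquad P_a=P_{a1}\otimes\cdots\otimes P_{ap}.\tag{1}$$
The weights $w_a$ and the distributions $P_{aj}$ are unknown. The goal is to find a distribution within total variation distance $\varepsilon$ of $P$.

**Definition 1 (Weak features).** The mixture (1) is *$\theta$-weak* if
$$P_{aj}(y)\le e^{\theta}P_{bj}(y)\qquad\text{for all } a,b\in[k],\ j\in[p],\ y\in\Omega .$$

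For example, binary features with frequencies in $[b_0,1-b_0]$ that differ between populations by at most $b_0\theta$ are $\theta$-weak. The definition places no restriction on the marginal law of a feature. Since $p\theta^2$ can be of any size, some pairs of components may be almost identical while others are almost mutually singular.

Polynomially many samples suffice to learn (1), but the known running times depend badly on $k$. For binary features, Feldman, O'Donnell and Servedio (2008) obtained $(p/\varepsilon)^{O(k^3)}$. Chen and Moitra (2019) reduced the exponent to $O(k^2)$, up to a factor depending on $k$. The first paper also shows that time polynomial in $p$ and $k$ would resolve the problem of learning decision trees.

That reduction uses features that are constant within a component, which is the opposite of Definition 1. The algorithms designed for weak features, on the other hand, first cluster the sample, and so they need well-separated components. We therefore ask:

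*Are weak features alone enough to learn a product mixture in time polynomial in the number of components? If so, how weak must they be?*

### 1.1 The estimator

We approximate the square roots $\sqrt{P_a}$, which are unit vectors in $\mathbb R^{\Omega^p}$. We first compute subspaces of moderate dimension such that every $\sqrt{P_a}$ of non-negligible weight is close to one of them. We then approximately solve the convex problem
$$\text{maximize}\quad \mathbb E\log h(X)\qquad\text{subject to}\quad h\in\mathrm{conv}\{v^2:\ v\text{ is a unit vector in one of the subspaces}\}.\tag{2}$$

The subspaces are stored implicitly. Let $V$ be a matrix with rows indexed by $\Omega^n$ and with orthonormal columns, and write $V(y)^T$ for its row $y$. We call $V$ a *train of width $d$* if it is given in the form
$$V(y)^T=A_1(y_1)A_2(y_2)\cdots A_n(y_n),\tag{3}$$
where each $A_j(y_j)$ has at most $d$ rows and columns. For $v=Vz$,
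$$v(y)^2=\Big[\prod_{j=1}^n A_j(y_j)\otimes A_j(y_j)\Big](z\otimes z).$$
Any coordinate can be summed out by summing its factor. Hence a convex combination of polynomially many such squares, of polynomial width, is *tractable*: its values, marginals and conditional probabilities can be computed in polynomial time, and it can be sampled one coordinate at a time.

### 1.2 Contributions

Throughout, let
$$\kappa:=\frac{\log(k/\varepsilon)}{\log(1/\theta)}.$$

(a) Theorem 6 learns every $\theta$-weak mixture in time $\mathrm{poly}(kpq/\varepsilon)\,(pq)^{O(\kappa)}$, with no condition on separation, diameter, rank or weights.

(b) Corollaries 7 and 8 give fully polynomial time when $\theta$ is any fixed positive power of $\varepsilon/k$. This holds for discrete features and for real features with unknown Lipschitz densities.

(c) Theorem 9 shows that the exponent is optimal up to a constant factor among statistical query algorithms when $\varepsilon\ge k^{-O(1)}$. Our algorithm belongs to this class.

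(d) Theorem 5 gives a way to control the bias that arises from observing each feature only once, without estimating that bias.

**Organization.** Section 2 explains the approach and introduces the split. Section 3 states the main results, derives the upper bound from three propositions, and reviews related work. Sections 4 to 7 contain the remaining proofs, and Section 8 concludes.

**Notation.** Functions on $\Omega^n$ are identified with vectors, and squares and square roots act entrywise. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_1$ for the $\ell_1$ norm, so that $d_{TV}(P,Q)=\|P-Q\|_1/2$. When we work with the first $n$ features, $P$, $P_a$ and $X$ denote the restrictions to those features. For distributions on $\Omega$, let $H^2(R,R')=\|\sqrt R-\sqrt{R'}\|^2\le2$. For product distributions on $\Omega^n$, let
$$\mathcal D(P_a,Q)=\sum_{j=1}^nH^2(P_{aj},Q_j).$$
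The letters $C,C_1,c_0,c_1$ denote positive absolute constants. Running time is counted in real arithmetic, with elementary functions and symmetric eigendecomposition available at polynomial cost.

## 2 Approach and background

Suppose we could observe two independent draws $Y,Y'$ from the same hidden component. For any vector of statistics $\phi$, the matrix $\mathbb E\,\phi(Y)\phi(Y')^T$ would be positive semidefinite of rank at most $k$. Its range would contain the mean of $\phi$ under every component. Matrices with this structure drive the implicit moment algorithms of Li and Liu (2022) and Diakonikolas and Kane (2024), where they are available because the noise distribution is known.

Here we have one draw, and the noise distribution depends on the component. A natural substitute is to divide the features at random between $Y$ and $Y'$. However, a feature that is sent to $Y$ is missing from $Y'$. This creates a negative correlation between $Y_j$ and $Y'_j$, which is a bias on the diagonal of the cross-covariance. The bias depends on the unknown component, and it can destroy positivity.

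We overcorrect it: with a probability of order $\theta^2$, we make the two copies of a feature equal. The residual correlation is then positive and of order $\theta^2$ in every component. Interactions among more than $r$ features are damped by $(C\theta^2)^r$, so the matrix has approximate rank $k(pq)^r$. An accuracy polynomial in $\varepsilon/k$ requires $r$ of order $\kappa$.

### 2.1 Roadmap

The algorithm adds one feature at a time. At stage $n$ it holds a list of explicit product distributions on $\Omega^n$, called references. Every component of non-negligible weight is within $\mathcal D$-distance $O(\log(k/\varepsilon))$ of some reference. A stage has three steps.

1. From each reference, compute a subspace that nearly contains $\sqrt{P_a}$ for all nearby components of non-negligible weight.
2. Solve (2) over these subspaces to obtain a density $g$.
3. Draw strings from $g$. The successive conditional laws of $g$ along one string form a new reference.

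The distance guaranteed by step 3 depends only on the smallest weight that we retain. Errors therefore do not accumulate over the $p$ stages.

### 2.2 Technical ingredients

Fix $\theta,\varepsilon,\delta\in(0,1/2]$, where $\delta$ is the failure probability. We call a quantity *polynomial* if it is at most an absolute power of
$$N_*:=\frac{kpq}{\varepsilon}\,(pq)^{\kappa}\log\frac2\delta .$$
We may assume $\theta\ge\varepsilon/k$, since raising $\theta$ to that value gives $\kappa=1$.

**Queries.** The algorithm uses the data only through *queries*. A query asks for $\mathbb E\,\varphi(X)$ to inverse polynomial accuracy, where $\varphi$ is polynomially bounded and computable in polynomial time. The function $\varphi$ may use auxiliary randomness. Averaging over that randomness and rescaling gives a statistical query in the sense of Kearns (1998).

A symmetric matrix of expectations of polynomial size is estimated in operator norm by querying its entries and symmetrizing. In the lemmas and propositions below, all queries are assumed to be answered within the requested accuracy.

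**Preprocessing.** Replace each feature independently by a uniform symbol with probability $\varepsilon/(2p)$. This moves $P$ by at most $\varepsilon/2$ in total variation. The result is again a $\theta$-weak product mixture, and all its probabilities $P_{aj}(y)$ are at least $\varepsilon/(2pq)$. In the proof of the upper bound, $P$ denotes this new mixture.

Query each marginal probability $\mathbb P(X_j=y)$ to accuracy $\theta\varepsilon/(4pq)$, and call the answer $m_j(y)$. Its relative error is at most $\theta/2$. By Definition 1,
$$e^{-2\theta}m_j(y)\le P_{aj}(y)\le e^{2\theta}m_j(y)\qquad\text{for all }a,j,y.\tag{4}$$

**Construction of references.** Given a distribution $R$ on $\Omega$, let $\widetilde R(y)$ be the point of $[e^{-2\theta}m_j(y),e^{2\theta}m_j(y)]$ nearest to $R(y)$. Set $\mathrm{clip}_j(R)=\widetilde R/\|\widetilde R\|_1$.

**Definition 2 (Reference).** A product distribution $Q=Q_1\otimes\cdots\otimes Q_n$ is a *reference* if
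$$e^{-8\theta}\le Q_j(y)/P_{aj}(y)\le e^{8\theta}\qquad\text{for all }a,j,y.\tag{5}$$

**Lemma 3 (Clipping).** *The distribution $Q_j=\mathrm{clip}_j(R)$ satisfies (5), and $H^2(P_{aj},Q_j)\le4H^2(P_{aj},R)$ for every $a$.*

**The split.** Put
$$\gamma=\tanh^2(4\theta),\qquad \rho=\frac{2\gamma}{1+\gamma}.$$
Then $\rho\le\min(32\theta^2,0.97)$. Considering $\theta\le1/32$ and $\theta>1/32$ separately gives
$$\rho\le\theta^{1/120}.\tag{6}$$

**Definition 4 (Split).** Let $Q$ be a reference on $\Omega^n$, and let $X\sim P$ and $\xi\sim Q$ be independent. Independently for each $j$, set
$$(Y_j,Y_j')=\begin{cases}(X_j,\xi_j)\ \text{ or }\ (\xi_j,X_j),&\text{each with probability }(1-\rho)/2,\\ (X_j,X_j)\ \text{ or }\ (\xi_j,\xi_j),&\text{each with probability }\rho/2.\end{cases}$$
The exchangeable pair $(Y,Y')$ is the *split of $X$ with respect to $Q$*.

**Theorem 5 (Positivity and approximate rank).** *Let $(Y,Y')$ be as in Definition 4.*

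*(a) For every $f:\Omega^n\to\mathbb R$,*
$$\mathbb E f(Y)f(Y')\ \ge\ \sum_{a=1}^kw_a\Big(\sum_yf(y)\sqrt{P_a(y)Q(y)}\Big)^2 .$$

*(b) For every integer $r\ge1$, there is a linear space of functions, of codimension at most $k(pq)^r$, on which*
$$\mathbb E f(Y)f(Y')\le\rho^r\,\mathbb E f(Y)^2.$$

Two properties of this theorem matter later. It holds for all functions $f$, so we can truncate statistics without losing positivity. Also, part (a) controls $\sqrt{P_a}$ itself, although the law of $Y_j$ is linear in $P_{aj}$. The overcorrection pays for the nonlinearity of the square root. We prove Lemma 3 and Theorem 5 in Section 4.

## 3 Theory

### 3.1 Main theorems

**Theorem 6 (Learning without separation).** *Let $\theta,\varepsilon,\delta\in(0,1/2]$. There is an algorithm that, given $k,\theta,\varepsilon,\delta$ and samples from a $\theta$-weak mixture $P$ of at most $k$ product distributions on $[q]^p$, returns a tractable distribution $g$ such that $d_{TV}(P,g)\le\varepsilon$ with probability at least $1-\delta$. Its sample size and running time are at most*
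$$N_*^{\,C}=\Big(\frac{kpq}{\varepsilon}\log\frac2\delta\Big)^{C}(pq)^{C\log(k/\varepsilon)/\log(1/\theta)}.$$
*The samples can be replaced by $N_*^{\,C}$ statistical queries of tolerance $N_*^{-C}$.*

**Corollary 7 (Polynomial time).** *Fix $c\in(0,1]$. If in addition $\theta\le(\varepsilon/k)^c$ or $\theta\le(pq)^{-c}$, the running time is $\big(kpq\log(2/\delta)/\varepsilon\big)^{O(1/c)}$.*

Indeed, $(pq)^\kappa$ is at most $(pq)^{1/c}$ in the first case and at most $(k/\varepsilon)^{1/c}$ in the second.

**Corollary 8 (Nonparametric features).** *Fix $c\in(0,1]$. Suppose that each $P_{aj}$ has an $L$-Lipschitz density on $[0,1]$, with $L\ge1$, and that these densities satisfy Definition 1 with $\theta\le\min\{1/2,(\varepsilon/k)^c\}$. Then $P$ can be learned to total variation distance $\varepsilon$, with probability at least $1-\delta$, in time $\big(kpL\log(2/\delta)/\varepsilon\big)^{O(1/c)}$.*

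To see this, divide $[0,1]$ into $q=\lceil pL/\varepsilon\rceil$ equal bins. Replacing every density by its histogram moves $P$ by at most $pL/(2q)\le\varepsilon/2$ and preserves Definition 1. Now apply Theorem 6 with accuracy $\varepsilon/2$.

For the lower bound, recall that a statistical query of tolerance $\tau$ is a function $\varphi$ with values in $[-1,1]$. The oracle may return any number within $\tau$ of $\mathbb E\,\varphi(X)$.

**Theorem 9 (Lower bound).** *Let $k\ge2$, $\theta\in(0,1/2]$ and $p\ge(C\theta^{-2}\log k)^4$. Put*
$$T=p^{\,c_0(1+\log k/\log(1/\theta))}.$$
*No algorithm that makes at most $T$ statistical queries, each of tolerance at least $1/T$, learns every $\theta$-weak mixture of at most $k$ product distributions on $\{-1,1\}^p$ to total variation distance $2/5$ with probability at least $1/2$.*

**Remarks on tightness.** Let $q=2$ and $k^{-O(1)}\le\varepsilon\le2/5$. In the range of Theorem 9 we have $p\ge1/\theta$, and hence $k/\varepsilon\le p^\kappa$. The two theorems then give statistical query complexity $p^{\Theta(1+\kappa)}$. In this model, polynomial complexity for all $p$ is therefore possible exactly when $\theta\le k^{-\Omega(1)}$. For $p$ below that range, Theorem 6 is already polynomial provided that $\theta\le1/\log k$.

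**Remarks on low-order marginals.** Even when $\kappa$ is a constant, marginals of constant order do not determine $P$. For $i=0,\dots,2k-1$, let all features be independent signs with mean $\tanh(\theta/2)\,i/(2k-1)$. Mix these laws with weights proportional to $\binom{2k-1}{i}$, once over even $i$ and once over odd $i$. Both mixtures are $\theta$-weak. They agree on every set of $2k-2$ features, because a finite difference of order $2k-1$ annihilates polynomials of lower degree. Their total variation distance nevertheless tends to one as $p\to\infty$.

### 3.2 The three steps

We fix the parameters
$$\lambda=\frac{\varepsilon^2}{25},\qquad w_0=\frac\lambda k,\qquad t=4\log\frac{1024}{w_0}+2,\qquad \eta=\frac{w_0\lambda^2}{12t},\qquad M=\frac{48\,t^2e^{72t}}{\lambda^4}.\tag{7}$$
Let $r$ be the least positive integer with $3M\rho^r\le\eta$, and let $B=k(pq)^r$.

None of the parameters in (7) depends on $p$ or $q$, and $M/\eta\le(k/\varepsilon)^C$. By (6), $r\le1+C\kappa$, so $B$ is polynomial. We call component $a$ *heavy* if $w_a\ge w_0$. The other components have total weight at most $\lambda$.

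**Proposition 10 (From a reference to a subspace).** *Given a reference $Q$ on $\Omega^n$, one can compute in polynomial time a train $V_Q$ of width at most $pqB$, with first column $\sqrt Q$, such that*
$$\mathrm{dist}\big(\sqrt{P_a},\ \mathrm{range}\,V_Q\big)\le\lambda$$
*for every heavy $a$ with $\mathcal D(P_a,Q)\le t$.*

The remaining components may be arbitrarily far from $Q$, and they may carry almost all of the weight.

**Proposition 11 (From subspaces to a density).** *Given polynomially many trains produced by Proposition 10 on $\Omega^n$, one can compute in polynomial time a strictly positive tractable distribution $g$ such that*
$$\mathbb E\,\frac{v(X)^2}{g(X)}\le1+5\lambda\tag{8}$$
*for every $v$ with $\|v\|\le1$ that lies in the range of one of the trains.*

For a strictly positive distribution $g$ on $\Omega^n$ and a string $x\in\Omega^n$, let $g_j(\cdot\mid x_{<j})$ be the conditional law of coordinate $j$ given the earlier coordinates. Define
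$$Q^x=\bigotimes_{j=1}^n\mathrm{clip}_j\big(g_j(\cdot\mid x_{<j})\big).$$
By Lemma 3, $Q^x$ is a reference for every $x$.

**Proposition 12 (From a density to references).** *Let $g$ be a strictly positive distribution on $\Omega^n$. Suppose that for each heavy $a$ there is a vector $v_a$ that satisfies (8), with $\|v_a\|\le1$ and $\|v_a-\sqrt{P_a}\|\le\lambda$. Then:*

*(a) $d_{TV}(P,g)\le\varepsilon/2$.*

*(b) For each heavy $a$, a string $x\sim g$ satisfies $\mathcal D(P_a,Q^x)\le t-2$ with probability at least $w_0/128$.*

### 3.3 Proof of Theorem 6

Say that a list $\mathcal L_n$ of references on $\Omega^n$ is a *cover* if every heavy $a$ has some $Q\in\mathcal L_n$ with $\mathcal D(P_a,Q)\le t$. Let $Q_j^0$ be the result of applying $\mathrm{clip}_j$ to the uniform distribution. The list $\mathcal L_1=\{Q_1^0\}$ is a cover, because $H^2\le2\le t$. Put
$$\ell=\Big\lceil\frac{128}{w_0}\log\frac{2kp}{\delta}\Big\rceil.$$
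For $n=1,\dots,p$, the algorithm does the following.

1. Compute $V_Q$ for every $Q\in\mathcal L_n$ by Proposition 10.
2. Compute $g^{(n)}$ from these trains by Proposition 11.
3. If $n<p$, draw $\ell$ independent strings $x\sim g^{(n)}$, and let $\mathcal L_{n+1}$ consist of the references $Q^x\otimes Q^0_{n+1}$.

It returns $g^{(p)}$.

Suppose that $\mathcal L_n$ is a cover. For each heavy $a$, choose $Q\in\mathcal L_n$ with $\mathcal D(P_a,Q)\le t$, and let $v_a$ be the orthogonal projection of $\sqrt{P_a}$ onto the range of $V_Q$. By Propositions 10 and 11, these vectors and $g^{(n)}$ meet the hypotheses of Proposition 12.

The new feature adds at most $2$ to $\mathcal D$. By Proposition 12(b), the list $\mathcal L_{n+1}$ therefore fails to be a cover with probability at most
$$k(1-w_0/128)^\ell\le\delta/(2p).$$
If all the lists are covers, Proposition 12(a) gives $d_{TV}(P,g^{(p)})\le\varepsilon/2$. The preprocessing accounts for the other $\varepsilon/2$.

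When the queries are answered accurately, their number and the running time are polynomial. We stop the algorithm if it exceeds this bound. Answer each query by an average over fresh samples. By Hoeffding's inequality, polynomially many samples make all the answers accurate with probability at least $1-\delta/2$. The total failure probability is at most $\delta$. $\square$

### 3.4 Related work

Learning mixtures on the hypercube goes back to Kearns et al. (1994), and Freund and Mansour (1999) treated two product components. The general algorithms of Feldman, O'Donnell and Servedio (2008) and Chen and Moitra (2019) were discussed in Section 1. They apply to all binary product mixtures, whereas Theorem 6 needs Definition 1. Chen and Moitra also prove a $p^{\Omega(\sqrt k)}$ statistical query bound at accuracy $k^{-\Omega(\sqrt k)}$. Jain and Oh (2014) obtain polynomial bounds under rank and incoherence conditions. Gordon et al. (2024) identify the parameters, at a cost exponential in $k$, when enough features separate all the components.

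Features with small individual effects are the setting of Chaudhuri et al. (2007) and Blum et al. (2009). They also appear in the slope and spreading conditions of Dasgupta et al. (2005) and Chaudhuri and Rao (2008). These are clustering results, and they assume that the components are separated. Chaudhuri and Rao correlate two random halves of the features to remove the unknown variances. Zhou (2024) shows, for two balanced populations, that a semidefinite program with a fixed diagonal and a balance constraint cancels the bias from unequal variances without estimating it. Definition 4 also uses random halves and treats the diagonal without estimating it. Its new element is the overcorrection, which gives positivity at every order.

The closest algorithmic work is that of Li and Liu (2022) and Diakonikolas and Kane (2024), from whom we take the idea of building a subspace of a tensor product by successive spectral truncations. Li and Liu cluster separated translates of a distribution from which they can sample. Diakonikolas and Kane estimate the density of a mixture of identity-covariance Gaussians whose means lie in a ball of radius $O(\sqrt{\log k})$. Both rely on unbiased estimates of the tensors $\sum_aw_a\mu_a^{\otimes m}$, where $\mu_a$ are the component means. For binary features such estimates do not exist, because $\sum_aw_a\mu_{aj}^2$ is not determined by $P$.

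Several other ingredients are known, and we prove the versions that we need.

- The format (3) is the tensor train of Oseledets (2011).
- Sums of squares as density models appear in Glasser et al. (2019) and Marteau-Ferey, Bach and Rudi (2020). The recent preprint arXiv:2612.38154 applies positive semidefinite density fitting to Gaussian mixtures.
- Inequality (8) is the first-order condition for mixture likelihoods (Lindsay, 1983). We reach it by a greedy method, as in Li and Barron (1999).
- Lemma 13 is a form of spectral outlier removal; compare Goel et al. (2024).
- The martingale in Section 6.2 is the usual link between likelihood and Hellinger distance; see Zhang (2006).
- The lower bound uses the Fourier argument of Blum et al. (1994). Carpentier and Verzelen (2026) use codes to match moments of Bernoulli mixtures in low-degree bounds for clustering.

## 4 Proof of Lemma 3 and Theorem 5

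*Proof of Lemma 3.* By (4), $\widetilde R(y)/P_{aj}(y)\in[e^{-4\theta},e^{4\theta}]$ for all $y$. Hence $\|\widetilde R\|_1$ lies in the same interval, and (5) follows.

The clipping interval contains $P_{aj}(y)$, so $\|\sqrt{\widetilde R}-\sqrt{P_{aj}}\|\le\|\sqrt R-\sqrt{P_{aj}}\|$. Since $\sqrt{Q_j}$ is the unit vector nearest to $\sqrt{\widetilde R}$, we also have $\|\sqrt{Q_j}-\sqrt{\widetilde R}\|\le\|\sqrt{P_{aj}}-\sqrt{\widetilde R}\|$. The triangle inequality completes the proof. $\square$

*Proof of Theorem 5.* Fix a component $a$ and a feature $j$. Define
$$\bar P_{aj}=\frac{P_{aj}+Q_j}{2},\qquad u=\frac{P_{aj}-Q_j}{P_{aj}+Q_j},\qquad \omega_{aj}=\sqrt{1-u^2}.$$
Then
$$P_{aj}=(1+u)\bar P_{aj},\qquad Q_j=(1-u)\bar P_{aj},\qquad \sqrt{P_{aj}Q_j}=\omega_{aj}\bar P_{aj}.$$
We work in $L^2(\bar P_{aj})$ and write $\bar{\mathbb E}$ for the mean under $\bar P_{aj}$. We have $\bar{\mathbb E}u=0$, and (5) gives $u^2\le\gamma$ pointwise.

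Given component $a$, the pair $(Y_j,Y_j')$ takes the value $(y,y')$ with probability
$$(1-\rho)\,\bar P_{aj}(y)\bar P_{aj}(y')\big(1-u(y)u(y')\big)+\rho\,\bar P_{aj}(y)\mathbf 1\{y=y'\}.$$
Both marginals equal $\bar P_{aj}$. The associated conditional expectation operator is
$$T_{aj}f=(1-\rho)\big(\bar{\mathbb E}f-\langle u,f\rangle u\big)+\rho f .$$
It is self-adjoint and fixes the constants. On mean-zero functions its eigenvalues lie in
$$[\rho-(1-\rho)\gamma,\ \rho]=[\gamma,\rho].\tag{9}$$
In particular, $T_{aj}$ is positive definite. Since $0\le1-\omega_{aj}\le u^2\le\gamma$, (9) gives
$$\langle\omega_{aj},T_{aj}^{-1}\omega_{aj}\rangle\le(\bar{\mathbb E}\omega_{aj})^2+\frac{\bar{\mathbb E}(1-\omega_{aj})^2}{\gamma}\le\bar{\mathbb E}\omega_{aj}+\bar{\mathbb E}(1-\omega_{aj})=1.\tag{10}$$

Let $\bar P_a$, $T_a$ and $\omega_a$ be the tensor products of these objects over $j\le n$. Given the component, the pairs $(Y_j,Y_j')$ are independent. With inner products in $L^2(\bar P_a)$, it follows that
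$$\mathbb Ef(Y)f(Y')=\sum_aw_a\langle f,T_af\rangle_a,\qquad \mathbb Ef(Y)^2=\sum_aw_a\langle f,f\rangle_a .$$

(a) By the Cauchy–Schwarz inequality and (10),
$$\Big(\sum_yf(y)\sqrt{P_a(y)Q(y)}\Big)^2=\langle f,\omega_a\rangle_a^2\le\langle f,T_af\rangle_a\prod_{j}\langle\omega_{aj},T_{aj}^{-1}\omega_{aj}\rangle\le\langle f,T_af\rangle_a .$$
Multiply by $w_a$ and sum over $a$.

(b) For $S\subseteq[n]$, let $E_{a,S}$ be the tensor product of the mean-zero functions in the coordinates of $S$ and the constants in the other coordinates. These spaces decompose $L^2(\bar P_a)$ orthogonally. The operator $T_a$ preserves $E_{a,S}$, and by (9) its norm there is at most $\rho^{|S|}$. Moreover,
$$\sum_{|S|\le r}\dim E_{a,S}=\sum_{i\le r}\binom ni(q-1)^i\le\big(1+n(q-1)\big)^r\le(pq)^r .$$
Require $f$ to be orthogonal in $L^2(\bar P_a)$ to every $E_{a,S}$ with $|S|\le r$, for every $a$. These are at most $k(pq)^r$ linear conditions. They imply $\langle f,T_af\rangle_a\le\rho^r\langle f,f\rangle_a$ for all $a$, which proves (b). $\square$

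## 5 Proof of Proposition 10

In Sections 5.1 and 5.2 we fix $j\le n$ and restrict all distributions to the first $j$ features. Let $V$ be a train on $\Omega^j$ of polynomial width with $d$ columns, and put
$$f(y)=V(y)/\sqrt{Q(y)}\in\mathbb R^d .$$
The columns of $V$ are orthonormal, so $\mathbb E_Qff^T=I$. Let $(Y,Y')$ be the split with respect to $Q$.

### 5.1 Removing large values

Components far from $Q$ can make $f(Y)$ very large. We suppress such values at a cost that does not depend on $d$.

**Lemma 13.** *One can find in polynomial time an efficiently computable function $F:\Omega^j\to[0,1]$ such that*
$$F^2\|f\|^2\le dM,\qquad \mathbb E\big[(F^2ff^T)(Y)\big]\preceq3M\,I,\qquad \mathbb E_Q(1-F^2)\le3/M .$$

*Proof.* For a positive semidefinite $d\times d$ matrix $S$, define $F_S\ge0$ and $\Sigma_S$ by
$$F_S^2=\mathbf 1\{\|f\|^2\le dM\}\exp(-f^TSf),\qquad \Sigma_S=\mathbb E\big[(F_S^2ff^T)(Y)\big].$$
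The first claim holds for every $F_S$.

Start from $S=0$ and estimate $\Sigma_S$ to accuracy $1$ in operator norm. If the estimate has no eigenvalue above $2M$, stop and return $F=F_S$. The second claim then holds. Otherwise, a top unit eigenvector $z$ of the estimate satisfies $z^T\Sigma_Sz\ge M$. In that case add $zz^T/(dM)$ to $S$ and repeat.

On the support of $F_S$ we have $(z^Tf)^2/(dM)\le1$. Since $1-e^{-x}\ge x/2$ on $[0,1]$, each update lowers $\mathbb EF_S(Y)^2\in[0,1]$ by at least
$$\frac{z^T\Sigma_Sz}{2dM}\ge\frac1{2d}.$$
So there are at most $2d$ updates, and $\mathrm{tr}\,S\le2/M$ at the end. By Markov's inequality,
$$\mathbb E_Q(1-F_S^2)\le Q\big(\|f\|^2>dM\big)+\mathbb E_Qf^TSf\le\frac1M+\mathrm{tr}\,S\le\frac3M .\qquad\square$$

### 5.2 One compression step

**Lemma 14.** *One can compute in polynomial time a matrix $W$ with $d$ rows and at most $B$ orthonormal columns such that*
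$$\big\|(I-WW^T)V^T\sqrt{P_a}\big\|^2\le\lambda^2/t$$
*for every heavy $a$ with $\mathcal D(P_a,Q)\le t$.*

*Proof.* Take $F$ from Lemma 13, and set $\phi=Ff$ and $\Gamma=\mathbb E\,\phi(Y)\phi(Y')^T$. The matrix $\Gamma$ is symmetric, and its entries are means of variables bounded by $dM$. Estimate it to accuracy $\eta$ in operator norm. Let $W$ consist of the eigenvectors of the estimate whose eigenvalues exceed $2\eta$.

*Number of columns.* Apply Theorem 5(b) to the functions $z^T\phi$. For all $z$ in a subspace of $\mathbb R^d$ of codimension at most $B$,
$$z^T\Gamma z\le\rho^r\,\mathbb E\big(z^T\phi(Y)\big)^2\le3M\rho^r\|z\|^2\le\eta\|z\|^2 .$$
By the Courant–Fischer theorem, the estimate has at most $B$ eigenvalues above $2\eta$.

*Approximation.* Let
$$b_a=\sum_y\phi(y)\sqrt{P_a(y)Q(y)}=V^T\big(F\sqrt{P_a}\big).$$
Theorem 5(a) gives $\Gamma\succeq w_ab_ab_a^T$. Every unit vector $z$ orthogonal to the columns of $W$ has $z^T\Gamma z\le3\eta$. For heavy $a$, it follows that
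$$\|(I-WW^T)b_a\|^2\le3\eta/w_0 .\tag{11}$$

It remains to compare $b_a$ with $V^T\sqrt{P_a}$. By (5) and $\theta\le1/2$, each feature $i$ satisfies
$$\sum_y\frac{P_{ai}(y)^2}{Q_i(y)}=1+\sum_y\frac{(P_{ai}(y)-Q_i(y))^2}{Q_i(y)}\le1+(1+e^2)^2H^2(P_{ai},Q_i)\le e^{72H^2(P_{ai},Q_i)}.$$
Multiplying over $i\le j$ gives $\mathbb E_Q(P_a/Q)^2\le e^{72t}$. The Cauchy–Schwarz inequality and the bound $(1-F)^4\le1-F^2$ now yield
$$\|b_a-V^T\sqrt{P_a}\|^2\le\mathbb E_Q\Big[\frac{P_a}{Q}(1-F)^2\Big]\le e^{36t}\sqrt{3/M}.\tag{12}$$
By (7), the right-hand sides of (11) and (12) both equal $\lambda^2/(4t)$. The triangle inequality completes the proof. $\square$

### 5.3 Assembling the train

Let $V_0$ be the $1\times1$ matrix $(1)$. Given $V_{j-1}$, let $W_{j-1}$ be the matrix from Lemma 14, with $W_0=(1)$. Let $U_j$ be a $q\times(q-1)$ matrix whose columns form an orthonormal basis of the orthogonal complement of $\sqrt{Q_j}$. Define
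$$V_j=\Big[\,V_{j-1}\otimes\sqrt{Q_j}\ ,\ \ (V_{j-1}W_{j-1})\otimes U_j\,\Big].$$
The columns of $V_j$ are orthonormal, and the first is $\sqrt{Q_1\otimes\cdots\otimes Q_j}$. Their number is at most $1+j(q-1)B\le pqB$. The matrix has the form (3), with
$$A_j(y)=\big[\sqrt{Q_j(y)}\,I,\ \ W_{j-1}\otimes U_j(y)^T\big].$$
We set $V_Q=V_n$.

Fix a heavy $a$ with $\mathcal D(P_a,Q)\le t$. The same bound holds on every initial segment of the features, so Lemma 14 applies at each step. Let
$$\psi_j=\sqrt{P_{a1}\otimes\cdots\otimes P_{aj}},\qquad e_j=\mathrm{dist}(\psi_j,\mathrm{range}\,V_j),$$
with $\psi_0=1$ and $e_0=0$. Write $\sqrt{P_{aj}}=\alpha_j\sqrt{Q_j}+z_j$ with $z_j\perp\sqrt{Q_j}$. Then
$$\|z_j\|^2=1-\alpha_j^2\le2(1-\alpha_j)=H^2(P_{aj},Q_j).$$
We project the two orthogonal parts of $\psi_j=\alpha_j\,\psi_{j-1}\otimes\sqrt{Q_j}+\psi_{j-1}\otimes z_j$ separately and obtain
$$e_j^2=\alpha_j^2e_{j-1}^2+\|z_j\|^2\Big(e_{j-1}^2+\big\|(I-W_{j-1}W_{j-1}^T)V_{j-1}^T\psi_{j-1}\big\|^2\Big)\le e_{j-1}^2+H^2(P_{aj},Q_j)\frac{\lambda^2}{t}.$$
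Summing over $j$ gives $e_n^2\le\lambda^2$. $\square$

The error of step $j$ is weighted by $H^2(P_{aj},Q_j)$. This is why the accuracy $\eta$, and with it the exponent $r$, does not depend on $p$.

## 6 Proof of Propositions 11 and 12

### 6.1 Proof of Proposition 11

Denote the trains by $V^{(1)},V^{(2)},\dots$, and let $D$ be their total number of columns. Let $\mathcal H$ be the feasible set in (2), and put
$$h_0(x)=\frac1D\sum_i\|V^{(i)}(x)\|^2 .$$
Then $h_0\in\mathcal H$. It is strictly positive, because each train has a column $\sqrt Q$. By the Cauchy–Schwarz inequality, $h\le Dh_0$ for all $h\in\mathcal H$.

We maintain $h\in\mathcal H$, starting from $h=h_0$, and set $g=(1-\lambda)h+\lambda h_0$. In each round we estimate the matrices
$$\mathbb E\big[V^{(i)}(X)V^{(i)}(X)^T/g(X)\big]$$
to accuracy $\lambda$ in operator norm. The variables involved are bounded by $D/\lambda$. If no estimate has an eigenvalue above $1+4\lambda$, then (8) holds and we return $g$.

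Otherwise, an eigenvector gives a unit vector $v$ in the range of one of the trains with $\mathbb E[v(X)^2/g(X)]\ge1+3\lambda$. Replace $h$ by $(1-s)h+sv^2$, where $s=\lambda^3/(2D^2)$. This multiplies $g$ by $1+s\zeta$, where
$$\zeta=(1-\lambda)\frac{v^2-h}{g}\in[-1,D/\lambda],\qquad \mathbb E\,\zeta(X)\ge(1-\lambda)(1+3\lambda)-1\ge\lambda .$$
Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, the quantity $\mathbb E\log\big(g(X)/h_0(X)\big)$ grows by at least
$$s\lambda-s^2D^2/\lambda^2=\lambda^4/(4D^2).$$
It starts at $0$ and never exceeds $\log D$. So there are at most $4D^2\lambda^{-4}\log D$ updates. The output is a convex combination of polynomially many squares, and it is therefore tractable. $\square$

### 6.2 Proof of Proposition 12

(a) Let $\widetilde P=\sum_{a\text{ heavy}}w_av_a^2$. For each heavy $a$,
$$\|v_a^2-P_a\|_1\le\|v_a-\sqrt{P_a}\|\,\|v_a+\sqrt{P_a}\|\le2\lambda .$$
The other components have total weight at most $\lambda$, so $\|\widetilde P-P\|_1\le3\lambda$.

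Let $P^-=\min(P,\widetilde P)$. Then $\|P-P^-\|_1\le3\lambda$, and (8) gives
$$\sum_x\frac{P^-(x)^2}{g(x)}\le\sum_x\frac{P(x)\widetilde P(x)}{g(x)}\le1+5\lambda .$$
By the Cauchy–Schwarz inequality,
$$\|P^--g\|_1^2\le\sum_x\frac{(P^-(x)-g(x))^2}{g(x)}\le(1+5\lambda)-2(1-3\lambda)+1=11\lambda .$$
Thus $\|P-g\|_1\le3\lambda+\sqrt{11\lambda}\le\varepsilon$.

(b) Fix a heavy $a$. We first consider a string $x$ drawn from $P_a$.

Since $P\ge w_0P_a$, (8) gives $\mathbb E_{P_a}[v_a^2/g]\le2/w_0$. Hence $v_a(x)^2\le16g(x)/w_0$ with probability at least $7/8$. Also,
$$P_a\Big(|v_a-\sqrt{P_a}|>\tfrac12\sqrt{P_a}\Big)\le4\|v_a-\sqrt{P_a}\|^2\le4\lambda^2\le\tfrac18,$$
and outside this event $v_a(x)^2\ge P_a(x)/4$. So with probability at least $3/4$,
$$P_a(x)\le64\,g(x)/w_0 .\tag{13}$$

Next write $R_j=g_j(\cdot\mid x_{<j})$, and let
$$\alpha_j=\sum_y\sqrt{P_{aj}(y)R_j(y)}=1-\tfrac12H^2(P_{aj},R_j)\le\exp\big(-\tfrac12H^2(P_{aj},R_j)\big).$$
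Under $P_a$, the variable $\sqrt{R_j(x_j)/P_{aj}(x_j)}$ has conditional mean $\alpha_j>0$ given $x_{<j}$. Therefore
$$\prod_{j=1}^n\frac{\sqrt{R_j(x_j)/P_{aj}(x_j)}}{\alpha_j}=\sqrt{\frac{g(x)}{P_a(x)}}\ \prod_{j=1}^n\frac1{\alpha_j}\tag{14}$$
has mean one. By Markov's inequality it is at most $4$ with probability at least $3/4$.

Let $G$ be the set of strings for which (13) holds and (14) is at most $4$. Then $P_a(G)\ge1/2$. For $x\in G$,
$$\sum_jH^2(P_{aj},R_j)\le\log\frac{16P_a(x)}{g(x)}\le\log\frac{1024}{w_0}.$$
Lemma 3 and (7) now give $\mathcal D(P_a,Q^x)\le t-2$ on $G$. Finally, (13) implies $g(G)\ge w_0P_a(G)/64\ge w_0/128$. $\square$

## 7 Proof of Theorem 9

Rounding $k$ down to a power of two changes $\log k$ by a factor of at most two, so we assume $k=2^m$. Put
$$\beta=\tanh(\theta/2)\ge\theta/3,\qquad n=\big\lceil8\beta^{-2}\log(20k)\big\rceil .$$
Then $400\le n\le C_1\theta^{-2}\log k$. With $C=C_1$, the hypothesis gives $p\ge n^4$.

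**The code.** Let $d$ be the least integer with $\sum_{i=1}^{d}\binom ni\ge k$. Choose $b_1,\dots,b_n\in\mathbb F_2^m$ independently and uniformly. There are fewer than $k$ nonempty sets $S\subseteq[n]$ with $|S|<d$, and each has $\sum_{i\in S}b_i=0$ with probability $1/k$. We can therefore fix $b_1,\dots,b_n$ so that none of these sums vanishes.

By the choice of $d$, we have $(en/d)^d\ge k$. Writing $s=d/\log k$, this gives
$$s\log(1/s)+s\log(eC_1\theta^{-2})\ge1.$$
If $s\le1/4$, the first term is below $1/2$, so the second is at least $1/2$. In either case $s\ge c_1/\log(1/\theta)$. Since also $d\ge1$, we can choose $c_0$ so that $T\le p^{d/16}$.

**The mixtures.** Let $\pi:[n]\to[p]$ be an injection. For $z\in\mathbb F_2^m$, consider the product distribution on $\{-1,1\}^p$ in which coordinate $\pi(i)$ has mean $\beta(-1)^{\langle z,b_i\rangle}$ and all other coordinates have mean zero. Let $P^\pi$ be the uniform mixture of these $k$ distributions. It is $\theta$-weak, because $(1+\beta)/(1-\beta)=e^\theta$.

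Let $P^0$ be the uniform distribution on $\{-1,1\}^p$. Define
$$G_\pi=\Big\{x:\ \max_z\sum_i(-1)^{\langle z,b_i\rangle}x_{\pi(i)}\ge\beta n/2\Big\}.$$
By Hoeffding's inequality,
$$P^\pi(G_\pi)\ge1-e^{-\beta^2n/8}\ge\tfrac{19}{20},\qquad P^0(G_\pi)\le ke^{-\beta^2n/8}\le\tfrac1{20}.$$
If $\pi$ and $\pi'$ have disjoint ranges, then $P^{\pi'}(G_\pi)=P^0(G_\pi)$, and so $d_{TV}(P^\pi,P^{\pi'})\ge9/10$.

Now let $\pi$ be uniformly random, and fix any distribution $g$. If two independent injections both give mixtures within $2/5$ of $g$, their ranges must meet. This has probability at most $n^2/p$. Hence
$$\mathbb P_\pi\big(d_{TV}(P^\pi,g)\le2/5\big)\le n/\sqrt p\le p^{-1/4}.\tag{15}$$

**The queries.** Let $\varphi:\{-1,1\}^p\to[-1,1]$ have Fourier coefficients $\widehat\varphi$. Expanding each component and averaging over $z$ gives
$$\mathbb E_{P^\pi}\varphi-\mathbb E_{P^0}\varphi=\sum_{S\ne\emptyset:\ \sum_{i\in S}b_i=0}\beta^{|S|}\,\widehat\varphi(\pi(S)).$$
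Every set in this sum has $|S|\ge d$. The image $\pi(S)$ is a uniform subset of $[p]$ of size $|S|$, so Parseval's identity gives $\mathbb E_\pi|\widehat\varphi(\pi(S))|\le\binom p{|S|}^{-1/2}$. Using $\binom ni\le n^i$ and $\binom ni/\binom pi\le(n/p)^i$, we obtain
$$\mathbb E_\pi\big|\mathbb E_{P^\pi}\varphi-\mathbb E_{P^0}\varphi\big|\le\sum_{i\ge d}\Big(\frac n{\sqrt p}\Big)^i\le2p^{-d/4}.\tag{16}$$

Fix the internal randomness of the algorithm, and answer each query $\varphi$ with $\mathbb E_{P^0}\varphi$. This determines at most $T$ queries and an output $g$, none of which depends on $\pi$. By (16) and Markov's inequality, all these answers are valid for $P^\pi$ except with probability at most
$$2T^2p^{-d/4}\le2p^{-1/8}.$$

Consider the oracle that gives these answers whenever they are valid. By (15), the success probability of the algorithm against this oracle, averaged over $\pi$ and its own randomness, is at most $2p^{-1/8}+p^{-1/4}<1/2$. Hence its success probability is below $1/2$ for some $\pi$. $\square$

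## 8 Conclusion

Weak features are enough to learn a product mixture in time polynomial in the number of components, with no separation between them. For binary features and constant accuracy, the exponent of the dimension is of order $1+\log k/\log(1/\theta)$, and no statistical query algorithm does better.

The result has some limits. The estimator is improper: it is a tractable density, but not a mixture of $k$ products. The absolute constant in the exponent is large, and we make no claim of practical efficiency. The lower bound concerns statistical query algorithms, and it matches the upper bound only when $\log(1/\varepsilon)=O(\log k)$. Finally, Definition 1 bounds likelihood ratios, so it excludes rare symbols whose frequencies differ by large factors. Our proof does not extend to features that are weak only in Hellinger distance.
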